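# A Short Proof of the $\lfloor k/2\rfloor^n$ Lower Bound on the Length of Locally-Improving Policy Sequences in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration and the Simplex method solve a Markov Decision Problem (MDP) by moving along a "locally-improving" sequence of policies. Let $f(n,k)$ be the greatest length of such a sequence over all MDPs with $n$ states and $k$ actions per state. Agarwal, Wajid, and Kalyanakrishnan (2025) proved that $f(n,k)=\Omega(\lfloor k/2\rfloor^n)$. We obtain their bound, also on deterministic MDPs, from a single substitution rule that can be verified without case analysis. The idea is to add one state at a time, out of reach of the existing states, and to give it exact copies of some actions of the preceding state. With stochastic transitions, the same style of induction yields $f(n,k)>((2k-1)/\pi)^n$, which is exponentially tighter for every $k\ge4$.

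## 1 Introduction

Markov Decision Problems (Howard 1960; Puterman 2014) model an agent that moves among states by choosing actions, and collects rewards on the way. A *policy* fixes an action for each state. Planning is the search for a policy whose long-term reward is largest from every state.

Policy iteration conducts this search by replacing actions of the current policy with ones that look better under that policy's values. The Simplex method, run on the associated linear program, does so at one state at a time. Both trace out *locally-improving* policy sequences. The worst case over all such algorithms is therefore given by $f(n,k)$, the largest number of policies in a locally-improving sequence on an $n$-state, $k$-action MDP. How close is $f(n,k)$ to the total number of policies, $k^n$?

Melekopoglou and Condon (1994) showed that $f(n,2)=2^n$. For large action sets, the best lower bound we know of is $\Omega(\lfloor k/2\rfloor^n)$, due to Agarwal, Wajid, and Kalyanakrishnan (2025, Theorem 4). Their proof is an induction with five cases, of which the first has four sub-cases and requires a geometric-series estimate. We make two contributions.

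- We give a short, self-contained proof of their theorem. Our induction adds a state that no existing state can reach, so switches that have already been verified need no further attention. The gain of each new switch can be read off exactly.
- The same scheme, applied to a stochastic MDP, raises the base of the exponent from $\lfloor k/2\rfloor$ to more than $(2k-1)/\pi$, which is about $0.64k$ for large $k$. Agarwal et al. had left it open whether their bound could be improved.

Section 2 gives definitions, and Section 3 reviews earlier constructions. Section 4 illustrates our idea on two states. Section 5 proves the main result, and Section 6 the tighter bound; the former does not depend on the latter. We conclude in Section 7.

## 2 Markov Decision Problems

An MDP has states $S=\{1,\dots,n\}$, a terminal state, and a set $A$ of $k$ actions. Any state index $s\le0$ stands for the terminal state. Action $a$ at state $s\in S$ earns reward $R(s,a)$ and leads to $s'$ with probability $T(s,a,s')$. A policy is a map $\sigma:S\to A$ (we reserve $\pi$ for the circle constant).

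We use total reward, that is, discount factor $\gamma=1$. All our MDPs are *descending*: every transition leads to a state of lower index. The values $V^\sigma$, action values $Q^\sigma$, and gains $G^\sigma$ are then determined by setting $V^\sigma=0$ at the terminal state and, for $s\in S$,

$$
\begin{aligned}
Q^\sigma(s,a)&=R(s,a)+\sum_{s'}T(s,a,s')V^\sigma(s'),\\
V^\sigma(s)&=Q^\sigma(s,\sigma(s)),\\
G^\sigma(s,a)&=Q^\sigma(s,a)-V^\sigma(s).
\end{aligned}\tag{1}
$$

We omit the superscript when referring to the current policy.

### 2.1 Policy Improvement

The *switch* $(s,a)$ changes the action at state $s$ to $a$. It is *improving* if its gain $G(s,a)$ is positive. In a descending MDP, (1) gives the following at once.

**Observation 1.** *A switch at state $s$ changes no value or gain at any state below $s$. Its own gain equals the change it causes in $V(s)$.*

By induction on the state index in (1), an improving switch at $s$ lowers no value above $s$. By a similar induction, a policy with no improving switch is *optimal*: no policy has a larger value at any state. These two facts are the classical policy improvement theorem (Puterman 2014) in our setting.

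### 2.2 Locally-Improving Policy Sequences

A sequence $\sigma_0,\dots,\sigma_N$ is *locally-improving* if $\sigma_N$ is optimal and each $\sigma_{i+1}$ arises from $\sigma_i$ by switching one or more states to actions with positive gain under $\sigma_i$. We will only switch one state at a time.

An improving switch increases the sum of the values, so a run of improving switches never repeats a policy. Any such run can be continued until it reaches an optimal policy. To prove $f(n,k)>N$, it therefore suffices to exhibit $N$ successive improving switches.

## 3 Known Lower Bounds on $f(n,k)$

Exponentially long improving paths go back to Klee and Minty (1972). They build a linear program one coordinate at a time, leaving the constraints on earlier coordinates intact, and our inductions follow this pattern. For MDPs, exponential lower bounds are known for particular algorithms, such as Howard's policy iteration (Fearnley 2010), even with deterministic transitions (Zhong and Ye 2026). Our concern is instead how the base of the exponent grows with $k$ when any improving switch is allowed.

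The construction of Melekopoglou and Condon (1994), with actions duplicated, gives $f(n,k)\ge2^n$. Ashutosh et al. (2020) obtain $\Omega(k^{n/2})$ by running a $k$-ary counter on half the states. Each counter state has a partner state with identical actions, which makes carries possible.

Agarwal et al. (2025) spend half the actions on carries instead of half the states. Their states form a chain. Even-numbered actions move one position towards the terminal state and act as digits, while odd-numbered actions move two positions and assist the carries. Their induction inserts a new state next to the terminal state. Since this alters the values of the old states, the old switches must be verified again, according to whether trajectories pass through the new state before and after each switch. We know of no other proof of their bound.

In Section 5 we keep their transition graph and their plan of counting in base $\lfloor k/2\rfloor$. We change two things. First, we grow the chain at the opposite end. Second, we make each assisting action an exact duplicate of a digit action of the adjacent state, thus applying to actions the duplication that Ashutosh et al. apply to states. Together these changes remove both the case analysis and the estimate.

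## 4 Illustration on 2-state MDPs

Suppose state 1 can terminate with reward 4 or 8, and state 2 can move to state 1 with reward 1 or 2. At each state, call these actions *steps* 1 and 2. We would like state 2 to climb through its steps once for each step of state 1. The obstacle is that a direct return from step 2 to step 1 is never improving.

Give state 2 two more actions, $\bar1$ and $\bar2$, which *copy* the steps of state 1: they terminate with rewards 4 and 8. Whenever state 1 is about to adopt a step, state 2 profits by adopting its copy first. Once state 1 follows, the two states have the same value, and so state 2 can climb again from step 1.

Table 1 shows the resulting run. State 1 starts with an action $\bar1$ that terminates with reward 0.

| Time | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| Action at state 1 | $\bar1$ | $\bar1$ | 1 | 1 | 1 | 1 | 2 | 2 | 2 |
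| Action at state 2 | 2 | $\bar1$ | $\bar1$ | 1 | 2 | $\bar2$ | $\bar2$ | 1 | 2 |
| $V(1)$ | 0 | 0 | 4 | 4 | 4 | 4 | 8 | 8 | 8 |
| $V(2)$ | 2 | 4 | 4 | 5 | 6 | 8 | 8 | 9 | 10 |

Table 1: The construction for $n=2$, $k=4$.

## 5 Main Result: $\lfloor k/2\rfloor^n$ Lower Bound

**Theorem 2** (Agarwal, Wajid, and Kalyanakrishnan 2025). *For all $n\ge2$ and $k\ge2$, some deterministic total-reward MDP with $n$ states and $k$ actions has a locally-improving sequence of distinct policies $\sigma_0,\dots,\sigma_N$ with $N\ge\lfloor k/2\rfloor^n$.*

Let $m=\lfloor k/2\rfloor$. The actions are the *steps* $1,\dots,m$ and the *copies* $\bar1,\dots,\bar m$. If $k$ is odd, the remaining action duplicates step 1 and is not used.

### 5.1 Policy Sequence

The initial policy $\sigma_0$ takes $\bar1$ at state 1 and step $m$ at every other state. We define lists of switches $L_1,\dots,L_n$, each to be executed from $\sigma_0$. Let

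$$L_1=(1,1),(1,2),\dots,(1,m).$$

For $s\ge2$, obtain $L_s$ from $L_{s-1}$ by replacing each switch $(s-1,j)$, where $j$ is a step, with the block

$$(s,\bar j),\quad(s-1,j),\quad(s,1),(s,2),\dots,(s,m).\tag{2}$$

Each switch to a step at state $s-1$ gives rise to $m$ switches to steps at state $s$. Hence $L_n$ contains $m^n$ switches to steps at state $n$.

### 5.2 Family of MDPs

Let $u_s=k^{n-s}$.

- Step $j$ at state $s$ leads to $s-1$ with reward $ju_s$.
- Copy $\bar j$ at state $s\ge2$ has the same next state and reward as step $j$ at state $s-1$. That is, it leads to $s-2$ with reward $ju_{s-1}$.
- Every copy at state 1 terminates with reward 0.

### 5.3 Proof of Theorem 2

We show by induction on $s$ that *every switch in $L_s$ is improving, and every switch to a step at state $s$ has gain exactly $u_s$.* This holds for $s=1$, where $V(1)$ runs through $0,u_1,\dots,mu_1$.

Let $s\ge2$. By Observation 1, the switches inherited from $L_{s-1}$ keep their gains. It remains to check the switches at state $s$ in a block (2).

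When the block begins, state $s$ takes step $m$, since it does so in $\sigma_0$ and at the end of every block. Thus $V(s)=V(s-1)+mu_s$. By the definition of a copy and the induction hypothesis,

$$Q(s,\bar j)=Q(s-1,j)=V(s-1)+u_{s-1}.$$

So $(s,\bar j)$ has gain $u_{s-1}-mu_s=(k-m)u_s>0$.

After the next switch, $(s-1,j)$, states $s$ and $s-1$ earn the same reward and move to the same state. Hence $V(s)=V(s-1)$. The switches $(s,1),\dots,(s,m)$ now raise $V(s)-V(s-1)$ from $0$ through $u_s,2u_s,\dots,mu_s$, so each has gain $u_s$. This completes the induction.

Thus $L_n$ is a run of at least $m^n$ improving switches, and the theorem follows from Section 2.2. ∎

The refinements noted by Agarwal et al. also follow.

- **Exact length.** Each block adds $m+1$ switches, so $L_n$ visits $(m+1)(1+m+\dots+m^{n-1})$ policies. This equals the length of their sequence.
- **Non-uniform action sets.** Suppose the states have $2\le k_1\le\dots\le k_n$ actions. Give state $s$ a total of $m_s=\lfloor k_s/2\rfloor$ steps and $m_{s-1}$ copies, where $m_0=1$. Pad with duplicate actions, and take $k=k_n$ in the rewards. The same proof gives at least $\prod_s m_s$ improving switches.
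- **Discounting.** The finitely many gains along $L_n$ are polynomials in $\gamma$, so they remain positive for $\gamma$ sufficiently close to 1.

## 6 A Tighter Lower Bound for Stochastic MDPs

Section 5 reserves half the actions for resetting the other half. We now let every action be a random mixture of a move to $s-1$ and a move to $s-2$, so that one action can serve both purposes.

**Theorem 3.** *For all $n\ge2$ and $k\ge2$, we have $f(n,k)>\lambda_k^n$, where*

$$\lambda_k=\frac{1}{2\sin\frac{\pi}{4k-2}}>\frac{2k-1}{\pi}.$$

For $k\ge4$ we have $(2k-1)/\pi>k/2\ge\max\{2,\sqrt k\}$, so $\lambda_k$ exceeds the bases $2$, $\sqrt k$, and $\lfloor k/2\rfloor$ of Section 3. For example, $\lambda_4\approx2.25$, $\lambda_6\approx3.51$, and $\lambda_{10}\approx6.05$.

### 6.1 Policy Sequence

Let $A=\{0,\dots,k-1\}$, and start from the policy that takes action 0 everywhere. Call a switch $(s,j)$ an *increment* if $j\ge1$. Let $L_1=(1,1),\dots,(1,k-1)$. For $s\ge2$, obtain $L_s$ from $L_{s-1}$ by replacing each increment $(s-1,j)$ with the block

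$$(s,1),(s,2),\dots,(s,k-j),\quad(s-1,j),\quad(s,0).\tag{3}$$

For $n=2$ and $k=3$, writing the action at state 1 first, $L_2$ visits $00,01,02,12,10,11,21,20$.

### 6.2 Family of MDPs

Let $\varepsilon=4^{-k}$. Action $a$ at state $s$ earns reward $2\cdot4^a\varepsilon^s$. It leads to $s-2$ with probability $p_a=2\cdot16^{a-k}\le1/8$, and otherwise to $s-1$. If state $s$ takes action $a$, then by (1),

$$V(s)-V(s-1)=2\cdot4^a\varepsilon^s-p_a\bigl(V(s-1)-V(s-2)\bigr).$$

In terms of $d_s=(V(s)-V(s-1))/\varepsilon^s$, with $d_0=0$, this reads

$$d_s=2\cdot4^a\bigl(1-4^{a-k}d_{s-1}\bigr).\tag{4}$$

By Observation 1, a switch at $s$ is improving exactly when it increases $d_s$.

### 6.3 Proof of Theorem 3

**The switches are improving.** The intervals $I_a=[4^a,\,2\cdot4^a]$ are disjoint and increase with $a$. We show by induction on $s$ that *every switch in $L_s$ is improving, and every increment $(s,j)$ moves $d_s$ from $I_{j-1}$ to $I_j$.* This holds for $s=1$, where action $a$ gives $d_1=2\cdot4^a$.

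Let $s\ge2$. By Observation 1, the inherited switches behave as they did in $L_{s-1}$. When a block (3) begins, state $s$ takes action 0, and $d_{s-1}\in I_{j-1}$ by the induction hypothesis. For $0\le a\le k-j$ we then have $0\le4^{a-k}d_{s-1}\le1/2$, so by (4) action $a$ gives $d_s\in I_a$. This proves the claim for the increments $(s,1),\dots,(s,k-j)$.

The switch $(s-1,j)$ then moves $d_{s-1}$ into $I_j$. Since state $s$ takes action $k-j$ and $d_{s-1}\ge4^j$, equation (4) gives $d_s\le0$. Since $d_{s-1}\le2\cdot4^{k-1}$, action 0 gives $d_s\ge1$. So $(s,0)$ is improving, which completes the induction.

**Counting.** We use trigonometric weights of a kind standard in transfer-matrix counting (see, for example, Felsner and Heldt 2015). Let $\theta=\pi/(2k-1)$, and give each increment $(s,j)$ the weight $w_j=\cos((j-\frac12)\theta)$. Then $0<w_j\le w_1$ for $1\le j\le k-1$. Since $2\sin(\theta/2)\,w_i=\sin(i\theta)-\sin((i-1)\theta)$,

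$$\sum_{i=1}^{k-j}w_i=\frac{\sin((k-j)\theta)}{2\sin(\theta/2)}=\lambda_kw_j,\tag{5}$$

where the last equality uses $(k-j)\theta+(j-\frac12)\theta=\pi/2$.

By (5) with $j=1$, the increments in $L_1$ have total weight $\lambda_kw_1$. By (3) and (5), the increments at state $s$ in $L_s$ weigh $\lambda_k$ times as much in total as those at state $s-1$ in $L_{s-1}$. The increments at state $n$ in $L_n$ therefore have total weight $\lambda_k^nw_1$, so there are at least $\lambda_k^n$ of them. Section 2.2 now gives $f(n,k)>\lambda_k^n$. Finally, $\lambda_k>1/\theta$ because $\sin x<x$ for $x>0$. ∎

## 7 Summary and Outlook

We have derived the lower bound of Agarwal et al. (2025) from one repeated move: a state copies the step that its neighbour is about to adopt, waits for the neighbour to catch up, and climbs through its own steps again. A stochastic version of the induction increases the base of the exponent by a factor tending to $4/\pi$.

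Whether $f(n,k)=k^n$ in general remains open. Agarwal et al. establish this equality for $n=2$, using an MDP in which each state can reach the other. Goenka et al. (2025) show that for fixed $k$ and large $n$, deterministic MDPs fall exponentially short of $k^n$. Both our constructions are acyclic, so a natural next question is whether one can do better by adding several mutually reachable states at each stage of the induction.

## References

Agarwal, P.; Wajid, M. S.; and Kalyanakrishnan, S. 2025. An Improved Lower Bound on the Length of Locally-Improving Policy Sequences in MDPs with Large Action Sets. In *Proceedings of ICAPS 2025*. AAAI Press.

Ashutosh, K.; Consul, S.; Dedhia, B.; Khirwadkar, P.; Shah, S.; and Kalyanakrishnan, S. 2020. Lower Bounds for Policy Iteration on Multi-action MDPs. In *Proceedings of the 59th IEEE Conference on Decision and Control*, 1744–1749. arXiv:2009.07842.

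Fearnley, J. 2010. Exponential Lower Bounds for Policy Iteration. In *Proceedings of ICALP 2010*, 551–562.

Felsner, S.; and Heldt, D. 2015. Lattice Path Enumeration and Toeplitz Matrices. *Journal of Integer Sequences*, 18: Article 15.1.3.

Goenka, R.; Gupta, E.; Khyalia, S.; Agarwal, P.; Wajid, M. S.; and Kalyanakrishnan, S. 2025. Upper Bounds for All and Max-Gain Policy Iteration Algorithms on Deterministic MDPs. *Mathematics of Operations Research*. arXiv:2211.15602.

Howard, R. A. 1960. *Dynamic Programming and Markov Processes*. MIT Press.

Klee, V.; and Minty, G. J. 1972. How Good Is the Simplex Algorithm? In *Inequalities III*, 159–175. Academic Press.

Melekopoglou, M.; and Condon, A. 1994. On the Complexity of the Policy Improvement Algorithm for Markov Decision Processes. *ORSA Journal on Computing*, 6(2): 188–192.

Puterman, M. L. 2014. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons.

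Zhong, H.; and Ye, Y. 2026. Policy Iteration Is Not Polynomial for Deterministic Markov Decision Processes: The Price of Algorithmic Anarchy. arXiv:2609.40147.
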